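# GAUSSIAN PRIORS DETERMINE THE PRICE OF ADAPTING OVER MANY SHRINKAGE BASES

Claude

*Autonomous unpublished manuscript*

This paper determines which classes of linear shrinkage estimators for a Gaussian mean admit adaptation, and at what price. The candidate matrices need not commute, so the basis may vary as freely as the shrinkage vector. For every star-shaped class of symmetric smoothers with eigenvalues bounded away from 0 and 1, the minimax excess risk over the best candidate equals the largest Bayes excess risk under a Gaussian prior, up to a factor that depends only on the eigenvalue bound. With no eigenvalue bound, a necessary and sufficient condition for asymptotic adaptation follows. It covers monotone shrinkage over an arbitrary family of bases. Adaptation is possible if and only if Gaussian priors do not forbid it, and if and only if subexponentially many recentered candidates match the whole class. Minimizing estimated risk over those candidates then works. Minimizing it over the original class can fail, even when the minimax excess risk is bounded. For nonlinear candidates, among them hybrids of monotone shrinkage and soft-thresholding, a principal eigenvalue supplies both a criterion and an adaptive estimator.

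**1. Introduction.** Take a saturated Gaussian one-way layout with $p$ factor levels and known error variance, set equal to 1. Coordinates relative to any orthonormal basis of the regression space reduce the data by sufficiency to

$$z=\xi+e,\qquad e\sim N(0,I_p),\quad \xi\in R^p. \tag{1.1}$$

An estimator $\hat\xi$ has risk $R(\hat\xi,\xi)=\mathrm E|\hat\xi-\xi|^2$. We do not divide by $p$, so the least squares estimator $z$ has risk $p$. Given a class of candidate estimators, let the *oracle risk* $r(\xi)$ be the infimum of their risks at $\xi$. The *price of adaptation* to the class is

$$\rho=\inf_{\hat\xi}\sup_{\xi}\,[R(\hat\xi,\xi)-r(\xi)], \tag{1.2}$$

where the infimum runs over all estimators. Adaptation succeeds asymptotically when the excess risk is $o(p)$. Two examples show what is at issue.

EXAMPLE 1. Beran (2004) studied the monotone shrinkage (MS) candidates $U\operatorname{diag}\{f\}U'z$, where $1\ge f_1\ge\cdots\ge f_p\ge0$ and $U$ ranges over a family of orthonormal penalty bases. He also studied hybrid shrinkage (HS) candidates, which soft-threshold the trailing coefficients. For MS candidates he proved that minimizing estimated risk adapts if the family has $o(p^{1/2})$ members. He observed that the method fails when the family contains every reordering of a basis. This leaves open which families admit adaptation, and whether a failure is due to the family or to the method.

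EXAMPLE 2. Fix a unit vector $u$ and a small $\varepsilon>0$. For unit vectors $w\perp u$, let

$$B_w=\tfrac12I-\varepsilon(uw'+wu')+k\varepsilon^2ww'. \tag{1.3}$$

The candidates are the weighted averages of one estimator $z-B_wz$ with $0$ and $z$. Section 2.4 shows that no estimator adapts when $k=2$. When $k=3$, the price of adaptation is at most 4, yet minimizing estimated risk incurs excess risk of order $p$. Thus the answer can turn on an exact constant, and the customary method can fail where adaptation is nearly free.

Most earlier work gives sufficient conditions. Li (1987), Kneip (1994) and Beran and Dümbgen (1998) analyzed minimum estimated risk for finite, ordered and diagonal classes. Leung and Barron (2006), Dalalyan and Salmon (2012) and Bellec (2018) showed that $M$ projection or affine candidates can be aggregated at price $O(\log M)$. Bellec and Yang (2020) obtained a bounded price for ordered smoothers. Peng (2026) found the minimax rates for convex aggregation of $M$ affine candidates. The lower bounds in this literature concern a worst class of given size, or a particular class such as the all-subsets class of Peng, Li and Yang (2023). They do not give the price for a prescribed class. Mourtada (2023) obtained a class-by-class answer to the different problem of Gaussian prediction under logarithmic loss.

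The main result here, Theorem 2.1, gives such an answer for linear smoothers that need not commute or form a convex set. Pinsker (1980) found Gaussian priors to be asymptotically least favorable for estimation over an ellipsoid. Theorem 2.1 finds them least favorable for adaptation, up to a constant, in every dimension. Theorem 2.2 deduces a necessary and sufficient condition for Example 1. Theorem 3.1 treats HS and other nonlinear candidates. Section 4 contains the proofs and identifies the ideas they borrow.

The results have limits. The constant-factor equivalence requires eigenvalues bounded away from 0 and 1, although the criterion for asymptotic adaptation does not. The variance is known throughout, and no claim is made about computing time.

**2. Linear candidates.** This section defines a Gaussian index for a class of smoothers, states the two theorems that rest on it, and then returns to Example 2.

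2.1. *The Gaussian index.* Let $\mathcal A$ be a compact set of symmetric $p\times p$ matrices with eigenvalues in $[0,1]$. We always write $B=I-A$, with matching subscripts. The Frobenius and operator norms are $|\cdot|_F$ and $\|\cdot\|$. The candidate $Az$ has risk and unbiased estimated risk

$$R(A,\xi)=|B\xi|^2+\operatorname{tr}A^2,\qquad \hat r(A,z)=p-2\operatorname{tr}B+|Bz|^2. \tag{2.1}$$

Suppose that 1 is not an eigenvalue of any member of $\mathcal A$. For $A_0\in\mathcal A$, put $\Sigma_0=A_0B_0^{-1}$. Under the prior $N(\mu,\Sigma_0)$, the Bayes estimator is $\mu+A_0(z-\mu)$ and the Bayes risk is $\operatorname{tr}A_0$. Define the *Gaussian index*

$$\Gamma(\mathcal A)=\sup_{A_0\in\mathcal A,\ \mu\in R^p}\big[\operatorname{tr}A_0-\mathrm E\,r(\mu+x)\big],\qquad x\sim N(0,\Sigma_0). \tag{2.2}$$

Clearly $0\le\Gamma\le\rho$. With $\Delta=B-B_0$ and $Q=B_0^2-B^2$, the bracket in (2.2) equals

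$$\mathrm E\max_{A\in\mathcal A}\big[x'Qx-\operatorname{tr}(Q\Sigma_0)-2\mu'B^2x-|B\mu|^2-\operatorname{tr}(\Delta B_0^{-1}\Delta)\big]. \tag{2.3}$$

This is the expected maximum of an explicit family of quadratic polynomials in a Gaussian vector.

2.2. *The price of adaptation.* Call $\mathcal A$ *star-shaped* if it has a member whose segments to all other members lie in $\mathcal A$. Every convex class is star-shaped.

THEOREM 2.1. *For every $\kappa\in(0,1/2)$ there is a finite constant $C_\kappa$ with the following property. For every $p$ and every compact star-shaped class $\mathcal A$ of symmetric $p\times p$ matrices with eigenvalues in $[\kappa,1-\kappa]$,*

$$\Gamma(\mathcal A)\le\rho(\mathcal A)\le C_\kappa\,\Gamma(\mathcal A). \tag{2.4}$$

There is no logarithmic factor, no additive constant and no restriction on $\xi$. Sparse priors, priors on packing sets and hierarchical priors can improve on one well-chosen Gaussian prior only by a bounded factor. Applied to the convex hull of given smoothers that satisfy the eigenvalue bound, (2.4) gives the order of the price of model averaging for that particular collection.

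REMARK. Some restriction on the eigenvalues is needed. The convex class of matrices $\operatorname{diag}\{f\}$ with $f\ge0$ and $\sum f_i\le1/2$ has $\Gamma\le1/2$. A spike of height $(\log p)^{1/2}$ at a uniformly distributed coordinate has Bayes risk $(1+o(1))\log p$ [cf. Johnstone (2019), Chapter 8] and oracle risk at most $(1+\log p)/4$. Hence $\rho\to\infty$.

2.3. *When adaptation is possible.* Call $\mathcal A$ *stable* if $tA+(1-t)aI\in\mathcal A$ whenever $A\in\mathcal A$ and $t,a\in[0,1]$. The MS class over any family of bases is stable. Passing to its closure does not change the oracle risk. For a stable class define the damped subclass

$$\mathcal A^\kappa=\{\kappa I+(1-2\kappa)A:A\in\mathcal A\}.$$

It satisfies the hypotheses of Theorem 2.1. Damping moves each matrix by at most $\kappa$ in operator norm, so its oracle risk $r^\kappa$ obeys

$$r(\xi)\le r^\kappa(\xi)\le r(\xi)+2\kappa(|\xi|^2+p). \tag{2.5}$$

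Let $\Theta_p(b)=\{\xi:|\xi|^2\le bp\}$. A *recentered candidate* is an estimator $\mu+A(z-\mu)$ with $A\in\mathcal A$ and $\mu$ fixed. Its risk is $R(A,\xi-\mu)$ and its estimated risk is $\hat r(A,z-\mu)$.

THEOREM 2.2. *For each $p$, let $\mathcal A_p$ be a compact stable class of symmetric matrices with eigenvalues in $[0,1]$ and oracle risk $r_p$. The following assertions are equivalent as $p\to\infty$.*

(a) *For every $b>0$ there are estimators $\hat\xi_p$ with $R(\hat\xi_p,\xi)\le r_p(\xi)+o(p)$ uniformly on $\Theta_p(b)$.*

(b) *For every $\kappa\in(0,1/2)$, $\Gamma(\mathcal A_p^\kappa)=o(p)$.*

(c) *For every $b>0$ there are finite lists $\mathcal L_p\subset\mathcal A_p\times\Theta_p(b)$ such that $\log\#\mathcal L_p=o(p)$ and, uniformly on $\Theta_p(b)$,*

$$\min_{(A,\mu)\in\mathcal L_p}R(A,\xi-\mu)\le r_p(\xi)+o(p). \tag{2.6}$$

*When they hold, the member of $\mathcal L_p$ with smallest estimated risk satisfies* (a).

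Part (b) is a test that can be applied to any family of bases in Example 1. Part (c) says that a union bound over subexponentially many affine estimators accounts for every instance of adaptation to a stable class. The class itself may be far larger than the list. What matters is how many recentered candidates are needed to do at least as well.

2.4. *A case study.* In Example 2 the class consists of the matrices $A=I-B$ with $B=\alpha B_w+\gamma I$, where $\alpha,\gamma\ge0$ and $\alpha+\gamma\le1$. It is stable. Let $p\ge4$, $P=I-uu'$ and $\beta=\alpha/2+\gamma$. The matrix $B_w^2-P/4$ vanishes on the orthogonal complement of $u$ and $w$. On their span it is

$$\begin{pmatrix}1/4+\varepsilon^2&-\varepsilon(1+k\varepsilon^2)\\-\varepsilon(1+k\varepsilon^2)&(k+1)\varepsilon^2+k^2\varepsilon^4\end{pmatrix}, \tag{2.7}$$

with determinant $\varepsilon^2[k-3+\varepsilon^2(k-2)^2]/4$.

Suppose that $k=2$. The quadratic form (2.7) takes a value $-d<0$ at some point $(s,\tau)$ with $|\tau|\le1/2$. Use the prior $N(sp^{1/2}u,I)$, whose Bayes risk is $p/2$. With probability tending to one, some $w$ has $w'\xi=\tau p^{1/2}$. For that $w$,

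$$R(I-B_w,\xi)=|P\xi|^2/4-dp+p/4+o_P(p).$$

Since $r\le p$, it follows that $\mathrm E\,r(\xi)\le(1/2-d+o(1))p$. By (2.5), condition (b) fails, and no estimator adapts.

Suppose that $k=3$. Then $B_w^2\succeq P/4$, and so $B_w\succeq P/2$ by operator monotonicity of the square root. Consequently $B^2\succeq\beta^2P$ and

$$R(A,\xi)\ge\beta^2|P\xi|^2+(1-\beta)^2(p-1)-1.$$

Keep the coordinate $u'z$ and apply the James–Stein estimator to $Pz$. The risk of the latter exceeds that of the best scalar shrinkage by at most 2 [Donoho and Johnstone (1995)]. Hence $\rho\le4$.

Now minimize estimated risk over the same class at $\xi=3p^{1/2}u$. The choice $B=0.1I$ shows that $r(\xi)\le0.9p$. Put $\tau=w'e/p^{1/2}$. Uniformly over the class, up to terms $O(\varepsilon^2)+o_P(1)$,

$$\begin{aligned}p^{-1}\hat r(A,z)&=0.9+10(\beta-0.1)^2-12\alpha\beta\tau\varepsilon,\\ p^{-1}|Az-\xi|^2&=0.9+10(\beta-0.1)^2+6\alpha\tau(1-2\beta)\varepsilon.\end{aligned}$$

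The choice $\alpha=0.2$, $\gamma=0$, $w=Pe/|Pe|$ makes the first line $0.9-0.24\varepsilon$ to this accuracy. For small fixed $\varepsilon$, with probability tending to one, the minimizer therefore has $\beta\le1/4$ and $\alpha\beta\tau\ge0.015$. Its loss then exceeds $(0.9+0.1\varepsilon)p$. So its excess risk is of order $p$.

**3. Hybrid candidates.** Soft-thresholding is nonlinear, and Section 2 does not apply to it. This section gives a criterion that does. It is less explicit than $\Gamma$, but it comes with an estimator.

Write a candidate as $z-g(z)$. Let $\mathcal G$ be a class of 1-Lipschitz maps $g:R^p\to R^p$ that contains $0$ and is closed under the dilations

$$g\mapsto g_\varepsilon,\qquad g_\varepsilon(x)=\varepsilon^{1/2}g(\varepsilon^{1/2}x),\quad0<\varepsilon\le1.$$

Dilating an HS candidate rescales its threshold and averages the result with $z$. Thus the HS candidates over any family of bases and splits, with unrestricted threshold and with averaging against $z$ allowed, form such a class.

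Fix $\varepsilon\in(0,1]$, let $\bar g(x)=\mathrm E\,g(x+\varepsilon^{1/2}e)$ and define

$$\Phi_\varepsilon=\sup_{g\in\mathcal G}\,[2\operatorname{div}\bar g-|\bar g|^2],\qquad\lambda_\varepsilon=\sup_\varphi\int[\Phi_\varepsilon\varphi^2-4|\nabla\varphi|^2]. \tag{3.1}$$

Here $\varphi$ ranges over smooth compactly supported functions with $\int\varphi^2=1$. Note that $0\le\Phi_\varepsilon\le2p$, and that $p-\Phi_\varepsilon(z)$ is the smallest estimated risk among the smoothed candidates. By the Allegretto–Piepenbrink theorem [Simon (1982), Section C.8], the equation

$$4\nabla^2\psi+\Phi_\varepsilon\psi=\lambda_\varepsilon\psi \tag{3.2}$$

has a positive solution on $R^p$, where $\nabla^2$ is the Laplacian. Let $\hat\xi_\varepsilon=z+2\nabla\log\psi(z)$.

THEOREM 3.1. *For every such class $\mathcal G$ and every $\varepsilon\in(0,1]$,*

$$\varepsilon(\lambda_\varepsilon-\varepsilon p)\le\rho\le\sup_\xi\,[R(\hat\xi_\varepsilon,\xi)-r(\xi)]\le\lambda_\varepsilon+4\varepsilon p. \tag{3.3}$$

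*Consequently, a sequence of classes has $\rho=o(p)$ if and only if $\lambda_\varepsilon\le\varepsilon p+o(p)$ for every $\varepsilon$. In that case $\hat\xi_\varepsilon$ adapts when $\varepsilon$ tends to zero slowly enough.*

The link between risk functions and positive solutions of elliptic equations is due to Brown (1971), Stein (1981), Bickel (1981) and Levit (1985). The step taken here is to use the minimized estimated risk as the potential and to compare the eigenvalue with $\rho$ as the dimension grows.

**4. Proofs.** The proof of Theorem 2.1 first treats candidates near one matrix $A_0$ in Frobenius norm. We show that the inequality defining $\Gamma$ survives perturbation of the Gaussian vector, and then extend it to arbitrary priors. Next we bound the number of neighborhoods that must be considered. Finally we combine them. Until the end of Section 4.5, the hypotheses of Theorem 2.1 hold, and $C,c$ denote positive constants that depend only on $\kappa$.

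4.1. *Auxiliary results.* We use four standard facts. Mutual information is denoted by $\mathcal I$.

(i) *Minimax theorem* [Le Cam (1986), Chapter 2]. The price $\rho$ is the supremum, over finitely supported priors, of the Bayes risk minus $\mathrm E\,r(\xi)$.

(ii) *Innovations* [Liptser and Shiryaev (2001), Chapter 7]. Let $T_t=\int_0^ta_u\,du+W_t$, where $W$ is a Brownian motion with covariance $V$ in a filtration to which the integrable process $a$ is adapted. Let $\mathcal T_t$ be the filtration of $T$. Then $T_t-\int_0^t\mathrm E(a_u\mid\mathcal T_u)\,du$ is a $\mathcal T_t$-Brownian motion with covariance $V$.

(iii) *Information and transport.* If $n\sim N(0,V)$ is independent of $w$, then $\mathcal I(w;w+n)\le\frac12\mathrm E\,w'V^{-1}w$. If $x\sim N(0,V)$ and $T$ is any random element, then on an extended probability space there is $\tilde x\sim N(0,V)$, independent of $T$, with

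$$\mathrm E|\tilde x-x|^2\le2\|V\|\,\mathcal I(x;T).$$

This is Talagrand's (1996) inequality applied conditionally on $T$.

(iv) *Gaussian maxima and quadratic forms* [Ledoux and Talagrand (1991), Laurent and Massart (2000)]. If $N$ vectors $v_k$ are at mutual distance at least $d$, then $\mathrm E\max_ke'v_k\ge cd(\log N)^{1/2}$. For symmetric $M$, the variable $e'Me$ has variance $2|M|_F^2$, and

$$\begin{aligned}\mathrm P\big[|e'Me-\operatorname{tr}M|>C(|M|_Ft^{1/2}+\|M\|t)\big]&\le2\exp(-t),\\ \mathrm P\big[|Me|^2\le|M|_F^2/2\big]&\le\exp\big(-|M|_F^2/(16\|M\|^2)\big).\end{aligned}$$

4.2. *A Gaussian inequality that survives perturbation.* Fix $A_0\in\mathcal A$ and $\delta>0$. Put

$$V=B_0^{-1}=I+\Sigma_0,\qquad K=\Gamma+\delta^2.$$

In this subsection $A$ is a *random* member of $\mathcal A$ with $|A-A_0|_F\le\delta$, and all random vectors are square integrable. With $\Delta$ and $Q$ as in (2.3), define

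$$F(y,\mu)=\hat r(A_0,y)-\hat r(A,y)-|B_0\mu|^2=2\operatorname{tr}\Delta+y'Qy-|B_0\mu|^2.$$

We have $\|Q\|\le1$, $|Q|_F\le2\delta$ and

$$2\operatorname{tr}\Delta+\operatorname{tr}(QV)=-\operatorname{tr}(\Delta V\Delta)\ge-\delta^2/\kappa.$$

For $s\in[0,1]$ write $\bar s=(1-s^2)^{1/2}$. If $n\sim N(0,V)$ is independent of $(A,y)$, the last display gives

$$\mathrm EF(sy+\bar sn,s\mu)\ge s^2\,\mathrm EF(y,\mu)-\delta^2/\kappa. \tag{4.1}$$

Both quadratic terms of $F$ are multiplied by the same factor $s^2$. This is what lets the argument respect exact thresholds like the one in Example 2.

LEMMA 4.1. *Let $x\sim N(0,V)$ be independent of $\mu$, and let $\mathrm E(\eta\mid\mu)=0$. The joint distribution of $(A,x,\mu,\eta)$ is otherwise arbitrary. Then*

$$\mathrm EF(\mu+x+\eta,\mu)\le CK+529\,\mathrm E|\eta|^2. \tag{4.2}$$

The lemma is a one-sided relative of the conjecture of Adamczak, Latała and Meller (2020) on Gaussian chaos, recently proved by Bednorz, Martynek and Meller (2026). Their bound involves the two-sided supremum of the chaos, which $\Gamma$ does not control, so a direct argument is needed.

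PROOF. *Step 1: the case $\eta=0$.* Take $s^2=\kappa$ and $n\sim N(0,V)$ independent of everything else. Since $\bar s^2V\succeq I$, we may write $\bar sn=n_1+e$ with independent Gaussian summands and $e\sim N(0,I)$. Given $\mu$, the vector $\xi=s(\mu+x)+n_1$ has distribution $N(s\mu,\Sigma_0)$. Because $e$ is independent of $(A,\xi)$,

$$\mathrm EF(\xi+e,s\mu)=\mathrm E\big[R(A_0,\xi)-R(A,\xi)-s^2|B_0\mu|^2\big]=\operatorname{tr}A_0-\mathrm ER(A,\xi)\le\Gamma.$$

By (4.1),

$$\mathrm EF(\mu+x,\mu)\le CK. \tag{4.3}$$

*Step 2: a bound on the gradient.* Put $y=\mu+x$ and $w=Qy-B_0^2\mu$. We claim that

$$\mathrm EF(y,\mu)+\mathrm E|w|^2/528\le CK. \tag{4.4}$$

By conditioning, we may take $\mu$ to be constant. Let $\omega^2=\mathrm E|w|^2$. The plan is to move $y$ in the direction $w$ while keeping it conditionally Gaussian.

Choose $s$ so that $s/\bar s=(\kappa/32)^{1/2}$. Let $a=1/132$ and $h=(as/\bar s)^2$. Let $T_t=tw+W_t$, where $W$ is a Brownian motion with covariance $V$, independent of $(A,x)$. Put $m_t=\mathrm E(w\mid\mathcal T_t)$. For $t\in\{0,h\}$ define

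$$\bar m=h^{-1}\int_t^{t+h}m_u\,du,\qquad v=w-\bar m+m_t.$$

Then

$$\mathrm E\,w'v=\omega^2-h^{-1}\int_t^{t+h}\mathrm E|m_u|^2\,du+\mathrm E|m_t|^2.$$

This is at least $\omega^2-\mathrm E|m_h|^2$ when $t=0$ and at least $\mathrm E|m_h|^2$ when $t=h$. Fix a value of $t$ for which $\mathrm E\,w'v\ge\omega^2/2$. Note also that $\mathrm E|v|^2\le9\omega^2$ and $\mathrm Ev=\mathrm Em_t$.

Let $n=h^{-1/2}(W_{t+h}-W_t)$. By (ii), the vector $\tilde n=n+h^{1/2}(w-\bar m)$ is $N(0,V)$ and independent of $\mathcal T_t$. The endpoint $T_{2h}$ is sufficient for $w$, so (iii) gives $\mathcal I(x;\mathcal T_{2h})\le h\omega^2$. By (iii) again, there is $\tilde x\sim N(0,V)$, independent of $\mathcal T_{2h}$, with

$$\mathrm E|\tilde x-x|^2\le2h\omega^2/\kappa=a^2\omega^2/16.$$

Set

$$\mu^*=s(\mu+am_t),\qquad x^*=s\tilde x+\bar s\tilde n,\qquad d=av+\tilde x-x.$$

The vectors $\tilde x$, $\tilde n$ and $m_t$ are mutually independent. Hence $x^*\sim N(0,V)$ is independent of $\mu^*$, and (4.3) applies to this pair. Moreover $\mu^*+x^*=s(y+d)+\bar sn$, and

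$$\mathrm Ed=a\,\mathrm Em_t,\qquad\mathrm E\,d'w\ge a\omega^2/4,\qquad\mathrm E|d|^2\le16a^2\omega^2.$$

Expanding the quadratic gives

$$\begin{aligned}F(\mu^*+x^*,\mu^*)={}&F(sy+\bar sn,s\mu)+2s^2\big(d'Qy-a\,m_t'B_0^2\mu\big)\\&+2s\bar s\,d'Qn+s^2d'Qd-s^2a^2|B_0m_t|^2.\end{aligned}$$

The expression in parentheses has expectation $\mathrm E\,d'w$. Since $n$ is independent of $(A,y)$, inequality (4.1) applies to the first term, and $\mathrm E|Qn|^2\le4\delta^2/\kappa$. Using $2s|d'Qn|\le s^2|d|^2+|Qn|^2$, we obtain

$$CK\ge s^2\big[\mathrm EF(y,\mu)+a\omega^2/2-33a^2\omega^2\big]-5\delta^2/\kappa.$$

This proves (4.4), because $a/2-33a^2=1/528$.

*Step 3.* We have

$$F(y+\eta,\mu)=F(y,\mu)+2\eta'w+2\eta'B_0^2\mu+\eta'Q\eta.$$

The third term has mean zero, and $2\eta'w\le|w|^2/528+528|\eta|^2$. Thus (4.2) follows from (4.4). $\square$

4.3. *From Gaussian priors to arbitrary priors.* The next lemma says that $A_0z$ matches all nearby candidates after a correction that depends only on a noisier copy of the data. Its proof uses the drift of Föllmer (1985). Eldan (2018) used that process to represent measures as approximate mixtures of shifted Gaussians.

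LEMMA 4.2. *Let $\xi$ have a finitely supported prior. Suppose that, on its support, $r(\xi)$ is attained by a matrix $A=A(\xi)$ with $|A-A_0|_F\le\delta$. For $0<t<1$, let*

$$\zeta=\xi-A_0z,\qquad z_t=z+[(1-t)/t]^{1/2}n,$$

*where $n\sim N(0,V)$ is independent of $(\xi,e)$. Then*

$$\mathrm E|\zeta-\mathrm E(\zeta\mid z_t)|^2\le\mathrm E\,r(\xi)+CK/t. \tag{4.5}$$

PROOF. Let $\beta_t$ be an independent Brownian bridge on $[0,1]$ with $\operatorname{Cov}\beta_t=t(1-t)V$. Let $Z_t=tz+\beta_t$, with filtration $\mathcal Z_t$. We may take $z_t=Z_t/t$. In the filtration enlarged by $(\xi,e)$, the process $Z$ has drift $z-\beta_t/(1-t)$, and this drift is a martingale. Therefore

$$\mu_t=\mathrm E[z-\beta_t/(1-t)\mid\mathcal Z_t]$$

is a martingale. By (ii), $Z_t-\int_0^t\mu_u\,du$ is a $\mathcal Z_t$-Brownian motion with covariance $V$.

We first identify $\mu_t$. The process $Z_u-(u/t)Z_t$, $u\le t$, is independent of $(\xi,e,\beta_t)$. So conditioning on $\mathcal Z_t$ here amounts to conditioning on $Z_t$. The centered Gaussian vector $Ve-\beta_t/(1-t)$ is uncorrelated with $te+\beta_t$, and hence independent of $Z_t$. It follows that

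$$B_0\mu_t=\mathrm E(B_0z-e\mid Z_t)=\mathrm E(\zeta\mid z_t).$$

Since $\mathrm E\hat r(A_0,z)=\mathrm E|\zeta|^2$ and $\mathrm E\hat r(A,z)=\mathrm E\,r(\xi)$,

$$D(t):=\mathrm EF(z,\mu_t)=\mathrm E|\zeta-\mathrm E(\zeta\mid z_t)|^2-\mathrm E\,r(\xi).$$

For $t+h<1$, the martingale property gives

$$D(t)-D(t+h)=\mathrm E|B_0(\mu_{t+h}-\mu_t)|^2\ge\kappa^2\,\mathrm E|\mu_{t+h}-\mu_t|^2. \tag{4.6}$$

The normalized increment $h^{-1/2}(Z_{t+h}-Z_t)$ has two representations. It equals $h^{1/2}z+(1-h)^{1/2}n_0$, with $n_0\sim N(0,V)$ independent of $(A,z)$. It also equals $h^{1/2}\mu_t+x+\eta$, where $x\sim N(0,V)$ is independent of $\mathcal Z_t$ and

$$\eta=h^{-1/2}\int_t^{t+h}(\mu_u-\mu_t)\,du.$$

Here $\mathrm E(\eta\mid\mathcal Z_t)=0$ and $\mathrm E|\eta|^2\le h\,\mathrm E|\mu_{t+h}-\mu_t|^2$. Apply (4.1) to the first representation and Lemma 4.1 to the second. With (4.6), this yields

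$$hD(t)\le CK+529\kappa^{-2}h\,[D(t)-D(t+h)].$$

Put $\theta=1-\kappa^2/529$. Rearranging,

$$D(t+h)\le\theta D(t)+CK/h.$$

Iterate along the times $t_j=t\theta^{j/2}$, $j=0,1,\ldots$. Since $D$ is nonincreasing and $D(0)$ is finite,

$$D(t)\le\theta^mD(0)+\frac{CK}{t(1-\theta^{1/2})}\sum_{j=0}^{m-1}\theta^{j/2}.$$

Letting $m\to\infty$ proves (4.5). $\square$

4.4. *Covering numbers.* This is the only estimate that uses the star shape. The argument is a one-sided version of Talagrand's (1992) minoration for Gaussian chaos. Distances are in Frobenius norm.

LEMMA 4.3. *There are numbers $H$ and $\delta_0$ with $1\le H\le\delta_0^2\le CH$ and $H\le C(\Gamma+1)$ such that, for every integer $m\ge0$, the part of $\mathcal A$ within distance $2^m\delta_0$ of any member is covered by at most $\exp(mH)$ balls of radius $\delta_0$ centered in $\mathcal A$.*

PROOF. Let $A_1,\ldots,A_N\in\mathcal A$ have mutual distances in $[\delta,4\delta]$. Suppose that $\log N\le c_0\delta^2$, where $c_0\le1$ is a small constant. We show that

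$$\log N\le C(\Gamma+1). \tag{4.7}$$

We may assume that $N$ exceeds a large constant. Contract the $A_k$ toward the star center by a factor $t\in(0,1]$, obtaining $A_k(t)\in\mathcal A$. Take $A_0=A_1(t)$ and define

$$M_k=t^{-1}\Sigma_0^{1/2}\big[B_0^2-B_k(t)^2\big]\Sigma_0^{1/2},\qquad\chi_k(e)=e'M_ke-\operatorname{tr}M_k.$$

By (2.3) with $\mu=0$,

$$\Gamma\ge t\,\mathrm E\max_k\chi_k(e)-16t^2\delta^2/\kappa. \tag{4.8}$$

For symmetric $X,Y\succeq\kappa I$, the identity $2(X^2-Y^2)=(X+Y)(X-Y)+(X-Y)(X+Y)$ shows that $|X^2-Y^2|_F\ge2\kappa|X-Y|_F$. Hence, uniformly in $t$,

$$M_1=0,\qquad\|M_k\|\le C,\qquad|M_k|_F\le C\delta,\qquad|M_k-M_l|_F\ge c\delta\quad(k\ne l).$$

Write $e=\bar se_1+se_2$, with $e_1,e_2$ independent and standard normal. Then

$$\chi_k(e)=\bar s^2\chi_k(e_1)+2s\bar s\,e_2'M_ke_1+s^2\chi_k(e_2).$$

Consider the event that the vectors $M_ke_1$ are at mutual distance at least $c\delta$ and that $|\chi_k(e_1)|\le C\delta$ for at least half of the indices. It has probability at least $1/2$. The first requirement follows from (iv) and a union bound when $c_0$ is small. The second follows from the inequalities of Chebyshev and Markov.

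By (iv) and $\log N\le\delta^2$, we also have $\mathrm E\max_k|\chi_k(e_2)|\le C\delta(\log N)^{1/2}$. On the event just described, apply the first part of (iv) to $e_2$ and the good indices. The conditional expectation of $\max_k\chi_k(e)$ given $e_1$ is then at least

$$(cs\bar s-Cs^2)\,\delta(\log N)^{1/2}-C\delta.$$

Off the event it is nonnegative, because $M_1=0$. Taking $s$ to be a small constant gives $\mathrm E\max_k\chi_k(e)\ge c\delta(\log N)^{1/2}$. In (4.8), let $t$ be a small constant multiple of $(\log N)^{1/2}/\delta\le1$. Then $\Gamma\ge c\log N$, which proves (4.7).

Let $H\ge1$ be the right-hand side of (4.7), and let $\delta_0^2=(H+1)/c_0$. For $\delta\ge\delta_0$, a $\delta$-separated subset of $\mathcal A$ inside a ball of radius $2\delta$ has at most $\exp(H)$ points. Otherwise $\lfloor\exp(H)\rfloor+1$ of its points would contradict (4.7). A maximal such subset gives a cover by balls of radius $\delta$. Iterating $m$ times completes the proof. $\square$

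4.5. *Proof of Theorem* 2.1. Only the upper bound needs proof. Let $\{A_j\}$ be a maximal $3\delta_0$-separated subset of $\mathcal A$. By Lemma 4.3, at most $\exp(mH)$ of its points lie within $2^m\delta_0$ of any one of them. Summing over dyadic shells and using $\delta_0^2\ge H\ge1$ gives

$$\max_j\,\log\sum_k\exp\big(-|A_k-A_j|_F^2/800\big)\le CH. \tag{4.9}$$

Fix a finitely supported prior. Let $J=J(\xi)$ index a point $A_J$ within $3\delta_0$ of an oracle matrix for $\xi$. Let $T=z+e_0$, where $e_0\sim N(0,I)$ is independent of $(\xi,e)$, and define

$$S_j=A_jz+\mathrm E(\xi-A_jz\mid T,\,J=j)$$

for the indices $j$ of positive probability. Apply Lemma 4.2 conditionally on $J=j$, with $A_0=A_j$, $\delta=3\delta_0$ and $t=1/2$. Because $V\succeq I$, the variable $z_{1/2}$ can be generated by adding independent noise to $T$. Therefore

$$\mathrm E|S_J-\xi|^2\le\mathrm E\,r(\xi)+C(\Gamma+1). \tag{4.10}$$

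It remains to remove the dependence on $J$. Given $T$, each $S_j$ is affine in $z$. What follows is a Bayesian and localized form of the aggregation bounds of Leung and Barron (2006) and Bellec (2018).

Let $\hat\xi=\mathrm E(\xi\mid z)$ be the Bayes estimator. Draw $J^*$ from the conditional distribution of $J$ given $z$, conditionally independently of $(\xi,T)$. Then $J$ and $J^*$ are independent and identically distributed given $(z,T)$. Put $G_k=S_k-S_J$ and $e_1=(e-e_0)/2$. We have

$$\mathrm E|\hat\xi-\xi|^2=\mathrm E|S_J-\xi|^2-\mathrm E|S_J-\hat\xi|^2+2\,\mathrm E\,S_J'(\xi-\hat\xi).$$

Here $\mathrm E|S_J-\hat\xi|^2\ge\frac12\mathrm E|G_{J^*}|^2$. Since $\xi=2z-T-2e_1$ and $G_{J^*}$ has conditional mean zero given $(z,T)$,

$$\mathrm E\,S_J'(\xi-\hat\xi)=-\mathrm E\,G_{J^*}'\xi=2\,\mathrm E\,G_{J^*}'e_1.$$

Also $\mathrm E\operatorname{tr}(A_{J^*}-A_J)=0$. Consequently,

$$\mathrm E|\hat\xi-\xi|^2\le\mathrm E|S_J-\xi|^2+\mathrm E\max_kY_k, \tag{4.11}$$

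where

$$Y_k=4G_k'e_1-2\operatorname{tr}(A_k-A_J)-|G_k|^2/2.$$

The vector $e_1\sim N(0,I/2)$ is independent of $(\xi,T)$, and $z=(\xi+T)/2+e_1$. Given $(\xi,T)$, therefore, $G_k$ is $(A_k-A_J)e_1$ plus a constant vector. In an eigenbasis of $A_k-A_J$, the variable $Y_k$ is a sum of independent terms

$$(2\ell-\ell^2/4)g^2-2\ell+2^{-1/2}(4-\ell)\,d\,g-d^2/2,$$

where $g\sim N(0,1)$, $d$ is a constant and the eigenvalue $\ell$ satisfies $|\ell|\le1$. For $|\alpha|\le1/4$,

$$\log\mathrm E\exp(\alpha g^2+\beta g)\le\alpha+2\alpha^2+\beta^2.$$

Applied to each term divided by 100, this gives

$$\mathrm E[\exp(Y_k/100)\mid\xi,T]\le\exp\big(-|A_k-A_J|_F^2/800\big).$$

By Jensen's inequality and (4.9), $\mathrm E\max_kY_k\le CH$. Combining this with (4.10), (4.11) and the minimax theorem,

$$\rho(\mathcal A)\le C\,[\Gamma(\mathcal A)+1]. \tag{4.12}$$

Finally, consider the block diagonal matrices with $m$ blocks chosen freely from $\mathcal A$. This class is star-shaped and satisfies the same eigenvalue bounds. Its Gaussian index is $m\Gamma(\mathcal A)$. Product priors show that its price is at least $m\rho(\mathcal A)$. Apply (4.12) to it, divide by $m$ and let $m\to\infty$. This proves (2.4). $\square$

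4.6. *Proof of Theorem* 2.2.

(a) *implies* (b). Fix $\kappa$. Since $r^\kappa(\xi)\ge\kappa^2|\xi|^2$, only means with $|\mu|^2\le p/\kappa^2$ matter in (2.2). Let $b=9/\kappa^2$. For such means, the vector $\mu+\Sigma_0^{1/2}e$ lies in $\Theta_p(b)$ unless $|e|>2p^{1/2}$, an event of exponentially small probability.

Project the estimator in (a) onto $\Theta_p(b)$. Its risk does not increase on that ball and is at most $2bp+2|\xi|^2$ elsewhere. Integrating its risk against the prior gives

$$\operatorname{tr}A_0\le\mathrm E\,r(\xi)+o(p)\le\mathrm E\,r^\kappa(\xi)+o(p),$$

uniformly in $A_0$ and $\mu$.

(b) *implies* (c). Fix $b$ and $\varepsilon\in(0,1)$. Say that $(A,\mu)$ *serves* $\xi$ if $R(A,\xi-\mu)\le r(\xi)+\varepsilon p$. We first show that, for large $p$ and every finitely supported prior on $\Theta_p(b)$, one pair serves a set of prior mass at least $\exp(-\varepsilon p/2)$.

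Choose $\kappa$ with $2\kappa(b+1)\le\varepsilon/4$ and apply Lemma 4.3 to $\mathcal A_p^\kappa$. By (b), both $H$ and $\delta_0^2$ are $o(p)$. The class has diameter at most $p^{1/2}$, and $H\log(p/H)=o(p)$. It is therefore covered by $\exp(o(p))$ balls of radius $\delta_0$. Assign each $\xi$ to a ball that contains an oracle matrix for $\xi$ in $\mathcal A_p^\kappa$. Condition the prior on the most probable ball, and let $A_0$ be its center.

With $z_t$ as in Lemma 4.2, put $\mu=\mathrm E(\xi\mid z_t)\in\Theta_p(b)$. The noise $z_t-\xi$ is Gaussian with covariance at least $I/t$. Hence

$$\mathcal I(\xi;\mu)\le tbp/2,\qquad\mathrm E|\mathrm E(e\mid z_t)|^2\le\mathrm E|\mathrm E(e\mid z_t,\xi)|^2\le tp.$$

Since $\zeta=B_0\xi-A_0e$, the second bound gives

$$\mathrm E|\mathrm E(\zeta\mid z_t)|^2\le\mathrm E|B_0\mu|^2+[2(bt)^{1/2}+t]\,p.$$

Moreover $\mathrm ER(A_0,\xi-\mu)=\mathrm E|\zeta|^2-\mathrm E|B_0\mu|^2$. By (4.5) and (2.5), for small fixed $t$ and large $p$,

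$$\mathrm E[R(A_0,\xi-\mu)-r(\xi)]\le\varepsilon p/2.$$

The integrand is at least $-p$. So $(A_0,\mu)$ serves $\xi$ with probability at least $\varepsilon/4$.

Let $\pi$ be the probability of the same event when $\xi$ and $\mu$ are drawn independently from their marginals. The data processing inequality gives

$$(\varepsilon/4)\log(1/\pi)\le\mathcal I(\xi;\mu)+\log2.$$

If $t$ was chosen small enough, then $\pi\ge\exp(-\varepsilon p/3)$ for large $p$. Some fixed value of $\mu$ serves a set of at least this conditional mass. Undoing the conditioning costs a factor $\exp(o(p))$, which proves the claim.

Now take a 1-net of $\Theta_p(b)$ with $\exp(O(p\log p))$ points. Apply the claim repeatedly to the uniform distribution on the points not yet served. After $O(p\log p)\exp(\varepsilon p/2)$ steps, every point is served. Both $R(A,\xi-\mu)$ and $r(\xi)$ are Lipschitz on $\Theta_p(b)$ with constant $O(p^{1/2})$. So, for large $p$, a list of at most $\exp(\varepsilon p)$ pairs has excess at most $2\varepsilon p$ on the whole ball. Letting $\varepsilon$ decrease slowly to zero gives (c).

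(c) *implies* (a). The loss of a recentered candidate minus its estimated risk is

$$|e|^2-p-2\,[e'B(\xi-\mu)+e'Be-\operatorname{tr}B].$$

By (iv) and a union bound, the expected maximum of its absolute value over $\mathcal L_p$ is

$$O\big([p\log(2\#\mathcal L_p)]^{1/2}+\log\#\mathcal L_p\big)=o(p),$$

uniformly on $\Theta_p(b)$. The minimizer of estimated risk over $\mathcal L_p$ therefore has risk at most the left-hand side of (2.6) plus $o(p)$. This also proves the last assertion of the theorem. $\square$

4.7. *Proof of Theorem* 3.1. Write $R(g,\xi)$ for the risk of $z-g(z)$. By Stein (1981),

$$R(g,\xi)=p-\mathrm E[2\operatorname{div}g(z)-|g(z)|^2].$$

For the lower bound, the Gaussian Poincaré inequality gives $\mathrm E|g(x+\varepsilon^{1/2}e)|^2\le|\bar g(x)|^2+\varepsilon p$. Stein's formula applied to the dilations $g_\varepsilon$ then shows that

$$r(\xi)\le p-\varepsilon\Phi_\varepsilon(\varepsilon^{1/2}\xi)+\varepsilon^2p.$$

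Give $\varepsilon^{1/2}\xi$ the prior density $\varphi^2$. By Brown's (1971) identity, the Bayes risk is $p$ minus the Fisher information of the marginal density of $z$. Convolution does not increase Fisher information, so the Bayes risk is at least $p-4\varepsilon\int|\nabla\varphi|^2$. Subtracting $\mathrm E\,r(\xi)$ and optimizing over $\varphi$ proves the first inequality in (3.3).

For the upper bound, let $h=-2\nabla\log\psi$. Because $\Phi_\varepsilon$ is bounded, Harnack's inequality and interior elliptic estimates show that $h$ is bounded and weakly differentiable. By (3.2),

$$2\operatorname{div}h-|h|^2=-4\nabla^2\psi/\psi=\Phi_\varepsilon-\lambda_\varepsilon.$$

In particular $\operatorname{div}h$ is bounded, and Stein's formula applies. For every $g\in\mathcal G$,

$$R(\hat\xi_\varepsilon,\xi)=p-\mathrm E\Phi_\varepsilon(z)+\lambda_\varepsilon\le R(\bar g,\xi)+\lambda_\varepsilon.$$

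Let $s=(1+\varepsilon)^{1/2}$. Apply Jensen's inequality to the smoothing, and then regress $e$ on its sum with the smoothing noise. This gives

$$R(\bar g,\xi)\le\mathrm E|e/s-g(\xi+se)|^2+\varepsilon p.$$

Since $g$ is 1-Lipschitz and $s-1/s\le\varepsilon$,

$$|e/s-g(\xi+se)|\le|e-g(\xi+e)|+\varepsilon|e|.$$

Hence $R(\bar g,\xi)\le R(g,\xi)+4\varepsilon p$ whenever $R(g,\xi)\le p$. Such candidates determine $r(\xi)$, because $0\in\mathcal G$. This proves (3.3), and the remaining assertions follow from it. $\square$
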